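# Recognizing the uniform measure from distance matrices: an entropy threshold for compact homogeneous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a compact homogeneous metric space, Gromov's reconstruction theorem shows that the uniform measure is characterized by the laws of its pairwise distance matrices of all sizes. A computable test uses matrices only up to some size $R$. We ask when a finite $R$ is enough, and we find a threshold in terms of the covering number $\mathcal N(\varepsilon)$. Let $\kappa$ be the lower limit of $\log_2\mathcal N(\varepsilon)/\log_2^2(1/\varepsilon)$ as $\varepsilon\to0$. If $\kappa\le 1/12$, the law of a single distance characterizes the uniform measure among all Borel probability measures on the space. If $\kappa$ is finite, a size $R$ depending only on $\kappa$ does so. Conversely, for every $R$ we build a compact abelian group with an invariant metric and $\kappa\le R^2$, in which a subgroup of measure zero has the same distance matrix laws as the whole group up to size $R$. Under any entropy bound growing faster than $\log_2^2(1/\varepsilon)$, there is a single group on which every $R$ fails. We draw the consequences for tests of uniformity.

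**2012 ACM Subject Classification** Nonparametric statistics, Computational geometry

**Keywords and phrases** metric measure spaces, uniformity tests, metric entropy, homogeneous spaces, distance distributions

## 1 Introduction

Many tests of uniformity look only at the distances between datapoints. They make sense on any compact metric space $(\mathscr X,\mathrm d)$ that is *homogeneous*, meaning that its isometry group acts transitively. Spheres, tori, Grassmannians and compact groups with invariant metrics are examples. Such a space carries a unique isometry-invariant Borel probability measure $m$, the *uniform measure*.

For a Borel probability measure $P$ on $\mathscr X$, let $P_r$ be the law of the matrix $(\mathrm d(X_i,X_j))_{1\le i<j\le r}$, where $X_1,\dots,X_r$ are independent with law $P$. We say that *order $R$ recognizes $m$* if
$$P_R=m_R\quad\Longrightarrow\quad P=m$$
for every Borel probability measure $P$ on $\mathscr X$. Note that $P_R$ determines $P_r$ for $r\le R$.

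All orders together always suffice. Indeed, if $P_r=m_r$ for every $r$, Gromov's reconstruction theorem for metric measure spaces (mm spaces) [9, Theorem 3½.5] gives an isometry from $\mathscr X$ onto the support of $P$ that sends $m$ to $P$. By compactness its image is $\mathscr X$, so $P=m$. Brécheteau and Verdebout [3] turn Gromov's theorem into a metric between mm spaces and a test of uniformity. To compute the test they truncate at a finite order, with $R=2$ or $R=5$ in their experiments on the circle. This raises the question studied here: *on which homogeneous spaces does a finite order recognize the uniform measure?*

On spheres, order 2 is enough. This follows from Giné's Sobolev tests [8]; see also Jiang and Pham [11]. The same holds whenever $m$ is doubling, by the classical argument that bounds the $L^2$ norm of a density through masses of small balls, as in [14]. On a general homogeneous space, Christensen's argument [4] recovers $m$ from the masses of the balls centered at *all* points. A sample, however, only sees balls centered in the support of $P$. Outside the homogeneous setting, Davies [5] built two different measures that agree on all balls. Inverse problems for distance distributions are studied in [15], distances in homogeneous spaces in [10], and sample fluctuations on these spaces in [6]. Tests of uniformity on compact homogeneous spaces, based on the distance-to-measure signature of [1], are proposed in [2], which we know through its description in [3]. We are not aware of an earlier entropy criterion reaching infinite-dimensional spaces, or of a homogeneous space on which order 2 fails.

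In this paper, we show that the question has a sharp threshold, which lies well beyond finite dimension. Throughout, $\log$ denotes the logarithm in base 2. Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $\mathscr X$, and set
$$\kappa(\mathscr X)=\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log^2(1/\varepsilon)}.$$
We prove that a finite order recognizes $m$ whenever $\kappa(\mathscr X)<\infty$, and that $\log^2(1/\varepsilon)$ cannot be replaced by any faster growing function. Order 2 is enough when $\kappa(\mathscr X)\le1/12$, and it can fail when $\kappa(\mathscr X)=1/2$.

Section 2 contains the positive results and Section 3 the counterexamples. Section 4 applies both to testing. The lemmas are stated and proved in Appendix A.

## 2 Recognition below the threshold

### 2.1 The theorem

Let $v(\varepsilon)=m(\mathrm B(x,\varepsilon))$ be the mass of a closed ball. It is positive for $\varepsilon>0$ and does not depend on $x$. Since $1/v(\varepsilon)\le\mathcal N(\varepsilon)\le1/v(\varepsilon/2)$, we may replace $\mathcal N$ by $1/v$ in the definition of $\kappa$.

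Our proof uses only the diameters of samples. Let $p_r(\varepsilon)=m^{\otimes r}(\operatorname{diam}\le\varepsilon)$, so that $p_1=1$ and $p_2=v$. The equality $P_R=m_R$ implies the one-sided condition
$$P^{\otimes r}(\operatorname{diam}\le\varepsilon)\le p_r(\varepsilon)\qquad\text{for all }\varepsilon>0\text{ and }2\le r\le R.\tag{$H_R$}$$

▶ **Theorem 1.** *Let $\mathscr X$ be a compact homogeneous metric space.*

1. *If $\kappa(\mathscr X)\le1/12$, then $m$ is the only Borel probability measure on $\mathscr X$ satisfying $(H_2)$. In particular, order 2 recognizes $m$.*
2. *For every $\kappa_0<\infty$ there is an integer $R$, depending only on $\kappa_0$, with the following property. If $\kappa(\mathscr X)\le\kappa_0$, then $m$ is the only Borel probability measure on $\mathscr X$ satisfying $(H_R)$. In particular, order $R$ recognizes $m$.*

Spaces of finite box dimension have $\kappa=0$. The next example is infinite-dimensional.

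▶ **Example 2.** Let $\mathbb T=\mathbb R/2\mathbb Z$, and let $\|x\|\in[0,1]$ be the distance from $x$ to $0$. For $0<\theta<1$, equip $\mathbb T^{\mathbb N}$ with the metric $\sup_{k\ge0}\theta^k\|x_k-y_k\|$. Then $v(\varepsilon)=\prod_k\min(1,\varepsilon\theta^{-k})$. Hence $v(2\varepsilon)/v(\varepsilon)\to\infty$ as $\varepsilon\to0$, and $\kappa=1/(2\log(1/\theta))$. A finite order recognizes $m$ for every $\theta$, and order 2 does so for $\theta\le1/64$.

### 2.2 Proof of the theorem

We show that $P$ has a square-integrable density. Averaging $P$ over very small balls gives a density whose $L^2$ norm may be huge. We then average again at larger and larger scales. Under $(H_R)$, a well-chosen averaging divides the squared norm by a fixed factor, up to an error term. The entropy bound ensures that the norm becomes bounded while the scale is still small.

Call *$\delta$-smoothing of $P$* any probability density $f\in L^2(m)$ such that $P$ and $fm$ have a coupling supported on $\{\mathrm d\le\delta\}$. Define the nonincreasing function
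$$\mathcal E(\delta)=\inf\{\|f\|_2^2:\ f\text{ is a }\delta\text{-smoothing of }P\}.$$
It suffices to prove that
$$\liminf_{\delta\to0}\mathcal E(\delta)<\infty.\tag{1}$$
Indeed, (1) gives densities $f_k$, bounded in $L^2(m)$, such that $f_km$ converges weakly to $P$. Any weak limit point in $L^2(m)$ is a density of $P$, and point 1 of Proposition 7 then gives $P=m$.

Lemmas 8 and 9 provide three estimates. Under $(H_2)$,
$$\mathcal E(\delta)\le v(2\delta)/v(\delta).\tag{2}$$
Next, put $\gamma_s=p_{s+1}^{1/s}$ for integers $s\ge1$. It satisfies $v(\varepsilon/2)\le\gamma_s(\varepsilon)\le v(\varepsilon)$. Under $(H_{s+1})$, for every integer $q\ge2$,
$$\mathcal E(\delta+\varepsilon)\le\frac2q\,\mathcal E(\delta)+2(qs+1)^2\lambda^2,\qquad\text{where }\ \lambda=\frac{\gamma_s(\varepsilon+2\delta)}{\gamma_s(\varepsilon)}\left(\frac{\gamma_s(\varepsilon)}{\gamma_{qs}(\varepsilon)}\right)^{q}.\tag{3}$$
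Finally, assume $(H_2)$ and let $0<\beta<1$. Suppose that $\mathcal E(\delta)\le2^K$ for an integer $K\ge1$, and that $\log(1/v(\delta))\le\Lambda$ for some $\Lambda>0$. Then there is $\delta'>0$ such that $\mathcal E(\delta')$ is at most a constant $C_\beta$, depending only on $\beta$, and
$$\log\frac{\delta'}{\delta}\le K+\min\left\{\frac{\sqrt{2\Lambda/\beta}}{\ln2},\ \ K\log\left(e+\frac{e\Lambda}{\beta K^2}\right)\right\}.\tag{4}$$

**Point 1.** Since $2(1+1/\ln2)^2<11.94$, we can choose $\kappa'>1/12$ and $\beta<1$ such that
$$\sigma:=(1+1/\ln2)\sqrt{2\kappa'/\beta}<1.$$
There are arbitrarily large $T$ with $\log(1/v(2^{-T}))\le\Lambda:=\kappa'T^2$. Let $S=\lceil\sqrt{2\Lambda}\rceil$. Some $i\in\{0,\dots,S-1\}$ satisfies
$$v(2^{i+1-T})\le2^{S-i}\,v(2^{i-T}),$$
since otherwise $\Lambda>S(S+1)/2$. By (2), we may apply (4) with $\delta=2^{i-T}$ and $K=S-i$. We obtain $\mathcal E(\delta')\le C_\beta$ with
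$$\log\delta'\le-T+S+\frac{\sqrt{2\Lambda/\beta}}{\ln 2}\le1-(1-\sigma)T.$$
Letting $T\to\infty$ proves (1).

**Point 2.** Let $\kappa'=\kappa_0+1$. We fix the following constants, in this order.

- A number $\eta\in(0,1)$ with $\eta\left(1+\log(e+2e\kappa'/\eta^2)\right)\le1/4$.
- An integer $J$ with $8D/J\le\eta$, where $b=2J+3$ and $D=10\kappa'\log b$.
- An integer $q\ge4$ with $\log(q/2)\ge10D\log b$.

Set $R=q^{qJ}$ and assume $(H_R)$.

Take a large $T$ with $\log(1/v(2^{-T}))\le\kappa'T^2$. Put $\delta_i=b^i2^{-T}$ for $0\le i\le I:=\lfloor T/(4\log b)\rfloor$. Call an index $i<I$ *good* if $v(\delta_{i+1})\le2^{DT}v(\delta_i)$. At most $\kappa'T/D=T/(10\log b)$ indices are not good. Hence, for large $T$, at least $T/(10\log b)$ indices are good.

Fix a good $i$. For $0\le l\le qJ$ and $1\le j\le J+1$, let
$$u(l,j)=\log\gamma_{q^l}\big((2j+1)\delta_i\big).$$
All these numbers lie in $[\log v(\delta_i),\log v(\delta_{i+1})]$, an interval of length at most $DT$. In (3), the choice $\delta=\delta_i$, $\varepsilon=(2j+1)\delta_i$, $s=q^l$ gives
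$$\log\lambda=\big(u(l,j+1)-u(l,j)\big)+q\big(u(l,j)-u(l+1,j)\big).$$
Average over $0\le l<qJ$ and $1\le j\le J$. The first term telescopes in $j$ and the second in $l$, so the average is at most $2DT/J\le\eta T/4$. Choose $(l,j)$ for which $\log\lambda$ is at most this value. We have $s+1\le R$, $qs\le R$ and $\delta_i+\varepsilon\le\delta_{i+1}$, so (3) yields
$$\mathcal E(\delta_{i+1})\le\frac2q\,\mathcal E(\delta_i)+2(R+1)^2\,2^{\eta T/2}.\tag{5}$$

At the first good index, (2) gives $\mathcal E(\delta_i)\le2^{DT}$. From there on, we use (5) at good indices and monotonicity at the others. For large $T$,
$$\mathcal E(\delta_I)\le(2/q)^{T/(10\log b)}\,2^{DT}+4(R+1)^2\,2^{\eta T/2}\le2^{\eta T}.$$
Now apply (4) with $\delta=\delta_I\le2^{-3T/4}$, $K=\lceil\eta T\rceil$, $\Lambda=\kappa'T^2$ and $\beta=1/2$. We get $\mathcal E(\delta')\le C_{1/2}$ with
$$\log\delta'\le-\frac{3T}4+(\eta T+1)\left(1+\log\left(e+\frac{2e\kappa'}{\eta^2}\right)\right)\le-\frac T2+\frac1{4\eta}.$$
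This proves (1), and with it Theorem 1. ◀

## 3 Failure of recognition at and above the threshold

### 3.1 The theorem

A compact abelian group with a translation-invariant metric is homogeneous, and its uniform measure is its Haar probability measure.

▶ **Theorem 3.**

1. *For every $R\ge2$, there is a compact abelian group $\mathscr X$ with a translation-invariant metric such that*
$$\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log^2(1/\varepsilon)}\le R^2,$$
*and a closed subgroup of $m$-measure zero whose Haar probability measure $P$ satisfies $P_R=m_R$.*
2. *Let $h$ be any function with $h(\varepsilon)\to\infty$ as $\varepsilon\to0$. There is a compact abelian group with a translation-invariant metric such that $\log\mathcal N(\varepsilon)\le h(\varepsilon)\log^2(1/\varepsilon)$ for small $\varepsilon$, and which contains such a subgroup for every $R$. On this group, no finite order recognizes $m$.*

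Thus the order in Theorem 1 must grow with $\kappa_0$, and the rate $\log^2(1/\varepsilon)$ is optimal.

We use metrics of the type that appears in Davies's example [5]. Let $V_1,V_2,\dots$ be finite abelian groups, with subsets $\Sigma_k=-\Sigma_k\subset V_k$ containing $0$. Put $\mathscr X=\prod_kV_k$ and $|0|=0$. If the first nonzero coordinate of $x$ is $x_k$, put
$$|x|=2^{-k}\ \text{ if }x_k\in\Sigma_k,\qquad|x|=2^{1-k}\ \text{ otherwise}.\tag{6}$$
If the first nonzero coordinates of $x$ and $y$ have different indices, then $|x+y|\le\max(|x|,|y|)$. If they have the same index $k$, then $|x+y|\le2^{1-k}\le|x|+|y|$. So $\mathrm d(x,y)=|x-y|$ is an invariant metric, and it induces the product topology. For $k\ge1$,
$$\mathrm B(0,2^{-k})=\{x:\ x_1=\dots=x_{k-1}=0,\ x_k\in\Sigma_k\},\qquad\mathcal N(2^{-k})\le|V_1|\cdots|V_k|.\tag{7}$$

For $R=2$ there is a very simple instance, with a better constant.

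▶ **Example 4.** Let $V_k$ be cyclic of order $2(2^k-1)$. Let $\Sigma_k$ consist of $0$ and the odd residues, and let $U_k$ be the subgroup of even residues. Let $P$ be the Haar measure of $\prod_kU_k$. Since $|\Sigma_k|=2^k$ and $\Sigma_k\cap U_k=\{0\}$,
$$m(\mathrm B(0,2^{-k}))=\frac{2^k}{|V_1|\cdots|V_k|}=\frac1{|U_1|\cdots|U_k|}=P(\mathrm B(0,2^{-k})).$$
Hence $P_2=m_2$. Moreover $\log(1/v(2^{-k}))\sim k^2/2$, so $\kappa=1/2$. The constant $1/12$ in Theorem 1 is therefore optimal up to a factor of at most 6.

Order 2 can also fail on a connected space.

▶ **Example 5.** The torus $\mathbb T^2$ has a translation-invariant metric, inducing its usual topology and with $\kappa<\infty$, for which the uniform measure $P$ on the circle $\mathbb T\times\{0\}$ satisfies $P_2=m_2$.

This metric is constructed in Section A.3.1.

### 3.2 Proof of the theorem

In Example 4, the subgroup has index $2^k$ at level $k$, and it meets only a fraction $2^{-k}$ of the ball of that level. The two effects cancel. We arrange the same cancellation for every pattern on $R$ points.

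Let $F$ be a connected graph with vertices $1,\dots,|F|$, and let $\Sigma=-\Sigma$ be a subset of a finite abelian group $V$, with $0\in\Sigma$. Write $t(F,\Sigma)$ for the number of tuples $(x_1,\dots,x_{|F|})$ in $V$ with $x_1=0$ and $x_i-x_j\in\Sigma$ for every edge $ij$. A subgroup $U\subset V$ is *$R$-similar with ratio $A$* if
$$t(F,\Sigma)=A^{|F|-1}\,t(F,\Sigma\cap U)\qquad\text{for every connected }F\text{ with }|F|\le R.$$

The proof rests on two lemmas.

- By Lemma 10, if each $U_k\subset V_k$ is $R$-similar with ratio $\prod_{j\le k}[V_j:U_j]$, then the Haar measure $P$ of $\prod_kU_k$ satisfies $P_R=m_R$.
- By Lemma 13, for every $R\ge2$ there is an integer $a(R)\ge1$ with the following property. For each integer $a\ge a(R)$, there are an $\mathbb F_2$-vector space of dimension at most $(R+1)a$, a subset containing $0$, and a subspace of codimension $R-1$ that is $R$-similar with ratio $2^a$.

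Let $2\le R_1\le R_2\le\cdots$ be integers. Put $a_1=a(R_1)$ and $a_k=a_{k-1}+R_k-1$ for $k\geq 2$. Assume that $a_k\ge a(R_k)$ for all $k$. Since $a_k\ge a_1+k-1$, this holds if $(R_k)$ is constant or grows slowly enough.

Let $(V_k^\circ,\Sigma_k^\circ,U_k^\circ)$ be given by Lemma 13 for $(R_k,a_k)$. Define the metric (6) with
$$V_k=V_k^\circ\times\mathbb F_2^{a_k},\qquad\Sigma_k=\Sigma_k^\circ\times\mathbb F_2^{a_k}.$$
For $\ell\ge1$, let $H_\ell=\prod_kU_k$, where
$$U_k=V_k\ \ (k<\ell),\qquad U_\ell=V_\ell^\circ\times\{0\},\qquad U_k=U_k^\circ\times\mathbb F_2^{a_k}\ \ (k>\ell).$$
The product $\prod_{j\le k}[V_j:U_j]$ equals $1$ for $k<\ell$ and $2^{a_k}$ for $k\ge\ell$. We also have the identity
$$t(F,\Sigma\times\mathbb F_2^a)=2^{a(|F|-1)}\,t(F,\Sigma).\tag{8}$$
It follows that each $U_k$ is $R_\ell$-similar with the required ratio. So the Haar measure $P$ of $H_\ell$ satisfies $P_{R_\ell}=m_{R_\ell}$. Since $2^{a_k}\to\infty$, we have $m(H_\ell)=0$.

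By (7), for $k\ge2a_1$,
$$\log\mathcal N(2^{-k})\le\sum_{j\le k}(R_j+2)a_j\le(R_k+2)\left(ka_1+\frac{(R_k-1)k^2}2\right)\le R_k^2k^2.$$
The constant sequence $R_k=R$ gives point 1.

For point 2, let $R_k\to\infty$ so slowly that, in addition, $4R_k^2\le\inf_{\varepsilon\le2^{1-k}}h(\varepsilon)$ for large $k$. For such $k$ and $2^{-k}\le\varepsilon<2^{1-k}$, we get
$$\log\mathcal N(\varepsilon)\le4R_k^2(k-1)^2\le h(\varepsilon)\log^2(1/\varepsilon).$$
Given $R$, any $H_\ell$ with $R_\ell\ge R$ is a suitable subgroup. ◀

## 4 Testing problems on homogeneous spaces

Let $\phi_{P,r}$ be the characteristic function of $P_r$. Truncated at order $R$, the pseudo-metric of [3] reads
$$\mathrm d_R(P,Q)=\sum_{r=2}^R\alpha_r\iint\left|\phi_{P,r}(\rho\theta)-\phi_{Q,r}(\rho\theta)\right|\,\mathrm d\mu_r(\theta)\,\mathrm d\omega(\rho).$$
Here $\alpha_r\ge0$, $\mu_r$ is a probability measure on the unit sphere of $\mathbb R^{r(r-1)/2}$, and $\omega$ is a probability measure on $\mathbb R_+$ with finite mean. We assume that $\alpha_R>0$ and that $\mu_R$ and $\omega$ have full support. Then $\mathrm d_R(P,Q)=0$ exactly when $P_R=Q_R$.

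Let $\widehat P^{(n)}$ be the empirical measure of an $n$-sample from $P$. Choose thresholds $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$, and reject uniformity when $\mathrm d_R(\widehat P^{(n)},m)>\tau_n$.

▶ **Corollary 6.** *The level of this test tends to $0$. In the two cases of Theorem 1, with the corresponding order $R$, its power tends to $1$ against every $P\ne m$. On the group in point 2 of Theorem 3, for every $R$, its power tends to $0$ against some $P$ singular with respect to $m$.*

**Proof.** By [3, Proposition 6], $\mathbb E\,\mathrm d_R(\widehat P^{(n)},P)\le5n^{-1/2}\sum_rr^{3/2}\alpha_r$. By the Markov and triangle inequalities, the rejection probability tends to $0$ if $\mathrm d_R(P,m)=0$, and to $1$ otherwise. Theorems 1 and 3 conclude. ◀

The positive statement on power holds for any thresholds tending to $0$. We make no negative claim for thresholds of order $n^{-1/2}$ or smaller, which may detect a change in the fluctuations of the statistic.

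The alternatives of Section 3 are themselves homogeneous. Hence every ball centered in their support has the same mass under $P$ as under $m$, and they also share all distance-to-measure signatures [1] with $m$. The next proposition, whose arguments are classical, explains why they are singular.

▶ **Proposition 7.** *Let $P$ be a Borel probability measure on a compact homogeneous metric space.*

1. *If $P$ is absolutely continuous with respect to $m$ and satisfies $(H_2)$, then $P=m$.*
2. *If $P$ has full support and $P_3=m_3$, then $P=m$.*

Section A.3.2 contains the proof. Order 3 cannot be lowered in point 2. Indeed, the distance between a uniform point and any independent point has law $m_2$. So in Examples 4 and 5, the fully supported measure $(P+m)/2$ also has distance law $m_2$.

## 5 Conclusion and Perspectives

On a compact homogeneous space with entropy $O(\log^2(1/\varepsilon))$, distance matrices of bounded size recognize the uniform measure. No faster growing entropy bound guarantees this. Three questions remain open. The best constant for order 2 lies between $1/12$ and $1/2$. The order needed when $\kappa\le\kappa_0$ grows at least like $\sqrt{\kappa_0}$, while our upper bound is far larger. Finally, we do not know whether order 2 always recognizes the uniform measure on compact homogeneous *geodesic* spaces.

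## A Proofs

### A.1 Lemmas for Theorem 1

#### A.1.1 Lemma 8 and its proof

▶ **Lemma 8.** *Let $\delta,\varepsilon>0$. Under $(H_2)$, inequality (2) holds, and*
$$\mathcal E(\delta+\varepsilon)\le\frac12\,\mathcal E(\delta)+\frac12\,\frac{v(\varepsilon+2\delta)}{v(\varepsilon)}.\tag{9}$$
*Under $(H_{s+1})$, inequality (3) holds for every integer $q\ge2$.*

**Proof.** The function $f(x)=P(\mathrm B(x,\delta))/v(\delta)$ is a $\delta$-smoothing of $P$. It satisfies
$$\|f\|_2^2=\frac1{v(\delta)^2}\iint m\big(\mathrm B(y,\delta)\cap\mathrm B(y',\delta)\big)\,\mathrm dP(y)\,\mathrm dP(y')\le\frac{P^{\otimes2}(\mathrm d\le2\delta)}{v(\delta)},$$
which gives (2).

By homogeneity, for every $x\in\mathscr X$,
$$m^{\otimes(n-1)}\{(x_2,\dots,x_n):\operatorname{diam}(x,x_2,\dots,x_n)\le\varepsilon\}=p_n(\varepsilon).\tag{10}$$
This gives $v(\varepsilon/2)\le\gamma_s(\varepsilon)\le v(\varepsilon)$ and $p_{i+j+1}\le p_{i+1}p_{j+1}$.

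Let $(Z_1,\dots,Z_n)$ have the law $m^{\otimes n}$ conditioned on $\{\operatorname{diam}\le\varepsilon\}$. This vector is exchangeable, and by (10) each $Z_i$ has law $m$. Given any $\delta$-smoothing $f$, define
$$W=\frac1n\sum_{i=1}^nf(Z_i),\qquad g(Z_1)=\mathbb E[W\mid Z_1].$$
Let $I$ be an independent uniform index, and reweight the probability by $f(Z_I)$. Then $Z_I$ has law $fm$, the point $Z_1$ has law $gm$, and $\mathrm d(Z_I,Z_1)\le\varepsilon$. Gluing couplings shows that $g$ is a $(\delta+\varepsilon)$-smoothing. By Jensen's inequality,
$$\mathcal E(\delta+\varepsilon)\le\|g\|_2^2\le\mathbb EW^2.$$

Let $2\le r\le n$. By (10), the density of $(Z_1,\dots,Z_r)$ with respect to $m^{\otimes r}$ is at most $p_{n-r+1}(\varepsilon)/p_n(\varepsilon)$. It vanishes outside $\{\operatorname{diam}\le\varepsilon\}$. The coupling of $P$ and $fm$ gives
$$(fm)^{\otimes r}(\operatorname{diam}\le\varepsilon)\le P^{\otimes r}(\operatorname{diam}\le\varepsilon+2\delta).$$
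So, under $(H_r)$,
$$\mathbb E\prod_{i=1}^rf(Z_i)\le\frac{p_r(\varepsilon+2\delta)\,p_{n-r+1}(\varepsilon)}{p_n(\varepsilon)}.\tag{11}$$

For $n=r=2$ we have $\mathbb EW^2=\frac12\|f\|_2^2+\frac12\mathbb E[f(Z_1)f(Z_2)]$. Inequality (9) follows from (11) by taking the infimum over $f$.

Now take $r=s+1$ and $n=qs+1$. Submultiplicativity gives $p_{n-r+1}\le\gamma_s^{(q-1)s}$ and $\gamma_{qs}\le\gamma_s$. Hence the right-hand side of (11) is at most $\lambda^s$, and $\lambda\ge1$.

Let $Y$ be the $(s+1)$-th largest of the values $f(Z_i)$. Then $Y^{s+1}$ is at most the sum of the products $\prod_{i\in A}f(Z_i)$ over all sets $A$ of $s+1$ indices. Therefore $\mathbb EY^{s+1}\le(n\lambda)^{s+1}$, and so $\mathbb EY^2\le n^2\lambda^2$. Applying the Cauchy–Schwarz inequality to the $s$ largest values gives
$$W\le\frac1n\Big(s\sum_{i=1}^nf(Z_i)^2\Big)^{1/2}+Y.$$
Thus $\mathbb EW^2\le\frac{2s}n\|f\|_2^2+2n^2\lambda^2$. Since $s/n\le1/q$, this proves (3). ◀

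#### A.1.2 Lemma 9 and its proof

▶ **Lemma 9.** *Assume $(H_2)$. Let $0<\beta<1$, $\Lambda>0$, and let $K\ge1$ be an integer. If $\mathcal E(\delta)\le2^K$ and $\log(1/v(\delta))\le\Lambda$, then some $\delta'>0$ satisfies (4) and*
$$\mathcal E(\delta')\le C_\beta:=1+\sum_{k\ge1}2^{-(1-\beta)k}.$$

**Proof.** Put $\delta_K=\delta$. For $k=K,\dots,1$, let $j_k$ be the least integer $j\ge0$ such that
$$v((2j+3)\delta_k)\le2^{\beta k}\,v((2j+1)\delta_k).$$
It exists because $0<v\le1$. Set $\delta_{k-1}=(2j_k+2)\delta_k$, and finally $\delta'=\delta_0$.

Inequality (9) with $\varepsilon=(2j_k+1)\delta_k$ gives $\mathcal E(\delta_{k-1})\le\frac12\mathcal E(\delta_k)+\frac122^{\beta k}$. Hence $\mathcal E(\delta')\le C_\beta$.

By minimality of $j_k$, we have $v(\delta_{k-1})\ge2^{\beta kj_k}v(\delta_k)$. Therefore
$$\sum_{k=1}^Kkj_k\le\frac\Lambda\beta,\qquad\text{while}\qquad\log\frac{\delta'}\delta=K+\sum_{k=1}^K\log(1+j_k).$$
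It remains to bound the last sum in two ways.

The function $\psi(x)=x-1-\ln x$ is nonnegative and decreasing on $(0,1]$, with integral $1/2$. Let $y=\sqrt{2\Lambda/\beta}$. For $k\le y$, the inequality $\ln z\le z-1$ at $z=(1+j_k)k/y$ gives
$$\ln(1+j_k)\le kj_k/y+\psi(k/y).$$
For $k>y$, we have $\ln(1+j_k)\le kj_k/y$. Summing over $k$,
$$\sum_k\ln(1+j_k)\le\frac\Lambda{\beta y}+\frac y2=\sqrt{2\Lambda/\beta}.$$

Secondly, the inequality of arithmetic and geometric means gives
$$K!\prod_k(1+j_k)\le\left(K+\frac{\Lambda}{\beta K}\right)^K.$$
Since $K!\ge(K/e)^K$, the other bound in (4) follows. ◀

### A.2 Lemmas for Theorem 3

#### A.2.1 Lemma 10 and its proof

▶ **Lemma 10.** *Equip $\prod_kV_k$ with the metric (6). Suppose that each subgroup $U_k\subset V_k$ is $R$-similar with ratio $A_k=\prod_{j\le k}[V_j:U_j]$. Then the Haar probability measure $P$ of $\prod_kU_k$ satisfies $P_R=m_R$.*

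**Proof.** The law of the distance matrix is determined by the probabilities of the events
$$\{\mathrm d(X_i,X_j)\le2^{-k_{ij}}\text{ for all }i<j\},$$
where the $k_{ij}\ge0$ are integers. Fix such an event. Let $F_k$ be the graph on $\{1,\dots,R\}$ whose edges are the pairs with $k_{ij}\ge k$. Let $n_k$ be its number of components, so that $n_k=R$ for large $k$.

By (7), the event imposes separate conditions on each coordinate $k\ge1$. The $k$-th coordinates must be equal along the edges of $F_{k+1}$, and must differ by an element of $\Sigma_k$ along the edges of $F_k$.

Contract the components of $F_{k+1}$ in $F_k$, discarding loops and repeated edges. The result has $n_{k+1}$ vertices and $n_k$ components $C$. Under $m$, the $k$-th condition has probability
$$|V_k|^{n_k-R}\prod_Ct(C,\Sigma_k).$$
The same formula holds under $P$, with $U_k$ and $\Sigma_k\cap U_k$. Setting $A_0=1$, the quotient of the two probabilities is
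$$\left(\frac{A_k}{A_{k-1}}\right)^{n_k-R}A_k^{\,n_{k+1}-n_k}=\frac{A_k^{\,n_{k+1}-R}}{A_{k-1}^{\,n_k-R}}.$$
Coordinates are independent under both measures, and the product of these quotients telescopes to $1$. ◀

#### A.2.2 Lemma 11 and its proof

For the rest of Section A.2, we fix $R\ge2$ and put $s=R-1$. Vector spaces are over $\mathbb F_2$, and constants may depend on $R$.

A *configuration* is a finite set $N$ of nonzero vectors. Its rank $\operatorname{rk}N$ is the dimension of its span $\langle N\rangle$. Two configurations are *isomorphic* if a linear isomorphism between their spans maps one onto the other. A nonempty configuration is *connected* if it cannot be split into two nonempty parts whose spans meet only in $0$. A *circuit* is a minimal linearly dependent set; its elements sum to $0$.

We use the following standard facts on matroids [16, Chapter 4]. A configuration has a unique partition into connected *components* whose spans are in direct sum. Every connected subset lies in one component. Any two distinct elements of a connected configuration lie in a common circuit.

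Let $\mathcal M$ be a set of representatives of the nonempty configurations of rank at most $s$. It is finite. Let $\mathcal C\subset\mathcal M$ consist of the connected ones. For $N\in\mathcal M$ and a finite set $S$ of vectors, possibly containing $0$, we define:

- $c_N(S)$, the number of subsets of $S$ isomorphic to $N$;
- $c(S)=(c_N(S))_{N\in\mathcal C}$;
- $\hom(N,S)$, the number of linear maps defined on $\langle N\rangle$ that send $N$ into $S$.

Points 1 and 3 below adapt counting arguments of Kocay [12] and Lovász [13].

▶ **Lemma 11.**

1. *If $0\in S$, then $c(S)$ determines $t(F,S)$ for every connected graph $F$ with $|F|\le R$.*
2. *For nonempty $S$ and $N\in\mathcal M$,*
$$\frac{\hom(N,S)}{|\operatorname{Aut}N|}=c_N(S)+O\big(|S|^{\operatorname{rk}N-1}\big),\qquad\lim_{j\to\infty}\frac{c_N(S\times\mathbb F_2^j)}{2^{j\operatorname{rk}N}}=\frac{\hom(N,S)}{|\operatorname{Aut}N|}.$$
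3. *For a suitable order on $\mathcal M$, the matrix $(c_N(M))_{N,M\in\mathcal M}$ is unitriangular. The matrix $(\hom(N,M))_{N,M\in\mathcal M}$ is invertible.*

**Proof.** *Point 1.* We first recover $c_N(S)$ for every $N\in\mathcal M$, by induction on the number of components $N_1,\dots,N_p$ of $N$. The product $\prod_ic_{N_i}(S)$ counts the tuples $(T_1,\dots,T_p)$ of subsets of $S$ with $T_i\cong N_i$. Their union has rank at most $s$. Grouping the tuples by their union gives
$$\prod_ic_{N_i}(S)=\sum_{M\in\mathcal M}w_M\,c_M(S),$$
where the $w_M$ do not depend on $S$, and $w_N>0$. The union has at most $p$ components. It has exactly $p$ only if the $T_i$ are its components, and then it is isomorphic to $N$. This completes the induction.

For a tuple counted by $t(F,S)$, the nonzero differences along edges form a possibly empty subset $T\subset S$ of rank at most $s$. The tuple lies in $\langle T\rangle$ because $F$ is connected. So the number of tuples giving a prescribed $T$ depends only on the isomorphism type of $T$. Hence $t(F,S)$ is a function of the numbers $c_N(S)$.

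*Point 2.* Exactly $|\operatorname{Aut}N|\,c_N(S)$ of the maps counted by $\hom(N,S)$ are injective. Any other one is determined by its kernel and by the images of at most $\operatorname{rk}N-1$ elements of $N$. This proves the first formula. The second follows from the first, since $\hom(N,S\times\mathbb F_2^j)=2^{j\operatorname{rk}N}\hom(N,S)$.

*Point 3.* Order $\mathcal M$ by $|M|+\operatorname{rk}M$. Then $(c_N(M))$ is unitriangular. Let $\operatorname{sur}(N,Q)$ count the linear maps sending $N$ onto $Q$. Such a map is an isomorphism, or else it lowers the rank without raising the cardinality. So $(\operatorname{sur}(N,Q))$ is triangular with positive diagonal. We conclude with the factorization $\hom(N,M)=\sum_{Q\in\mathcal M}\operatorname{sur}(N,Q)\,c_Q(M)$. ◀

#### A.2.3 Lemma 12 and its proof

A *block of level $j$* is a configuration $M\times\mathbb F_2^j$ with $M\in\mathcal M$. Let $\Delta$ be the diagonal matrix with entries $2^{\operatorname{rk}N}$, for $N\in\mathcal C$. We use the maximum norm and the associated operator norm.

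The next lemma says that the counts of connected configurations can be prescribed exactly within a large box. It is an integer counterpart, for configurations, of the independence theorem of [7] for subgraph densities.

▶ **Lemma 12.** *There are $\xi\in\mathbb R^{\mathcal C}$ and an integer $C_0$ such that the following holds for all large integers $L$. Every $y\in\mathbb Z^{\mathcal C}$ with $\|\Delta^{-L}y-\xi\|\le1/2$ can be written as*
$$y=\sum_{j=0}^L\sum_{M\in\mathcal M}n_{M,j}\,c(M\times\mathbb F_2^j),\qquad\text{with }n_{M,j}\in\{0,\dots,2C_0\}.$$

**Proof.** Let $G_j$ be the $\mathcal C\times\mathcal M$ matrix with columns $c(M\times\mathbb F_2^j)$. By points 2 and 3 of Lemma 11, $\Delta^{-j}G_j$ converges to a matrix $G_\infty$ with linearly independent rows. So there are $j_0\ge1$ and $C_1\ge1$ such that, for $j\ge j_0$, both $\Delta^{-j}G_j$ and one of its right inverses have norm at most $C_1$.

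Let $j\ge j_0$, and let $x$ be an integer vector with $\|\Delta^{-j}x\|\le2^sC_1$. Solve $G_jz=x$ over the reals with $\|z\|\le2^sC_1^2$, and round $z$ to an integer vector $z_j$. The remainder $x'=x-G_jz_j$ is an integer vector with $\|\Delta^{-j}x'\|\le C_1$. Hence $\|\Delta^{-(j-1)}x'\|\le2^sC_1$, and the step can be repeated.

Repeating it for $j=L,\dots,j_0$ leaves a remainder in a fixed finite set. The $\mathcal C\times\mathcal C$ submatrix of $G_0$ is unitriangular, so this remainder equals $G_0z_0$ for a bounded integer vector $z_0$. Consequently there is an integer $C_0$, independent of $L\ge j_0$, such that every integer vector $x$ with $\|\Delta^{-L}x\|\le1$ has the form
$$x=\sum_{j=0}^LG_jz_j,\qquad z_j\in\mathbb Z^{\mathcal M},\quad\|z_j\|\le C_0.$$

To make the coefficients nonnegative, put $y_L=C_0\sum_{j=0}^LG_j\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Since $\|\Delta^{-i}\|\le2^{-i}$, dominated convergence gives
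$$\Delta^{-L}y_L=C_0\sum_{i=0}^L\Delta^{-i}\big(\Delta^{-(L-i)}G_{L-i}\big)\mathbf 1\ \longrightarrow\ \xi:=C_0\sum_{i\ge0}\Delta^{-i}G_\infty\mathbf 1.$$
For large $L$, we may therefore expand $x=y-y_L$ as above. Adding $y_L$ back gives coefficients between $0$ and $2C_0$. ◀

#### A.2.4 Lemma 13 and its proof

▶ **Lemma 13.** *For every $R\ge2$ and all large enough integers $a$, there are an $\mathbb F_2$-vector space $V$ of dimension at most $(R+1)a$, a subset $\Sigma\subset V$ containing $0$, and a subspace $U$ of codimension $R-1$ that is $R$-similar with ratio $2^a$.*

**Proof.** *Choice of $\Sigma\cap U$.* For large $L$, apply Lemma 12 to an integer vector nearest to $\Delta^L\xi$. Place the resulting blocks in the direct sum of their ambient spaces, and let $S^{(L)}$ be their union together with $0$. A connected subset lies in a single block, so $\Delta^{-L}c(S^{(L)})\to\xi$.

The coordinate of $c$ indexed by the one-vector configuration shows that $|S^{(L)}|=O(2^L)$. Point 2 of Lemma 11 then gives
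$$2^{-L\operatorname{rk}N}\,\frac{\hom(N,S^{(L)})}{|\operatorname{Aut}N|}\longrightarrow\xi_N\qquad(N\in\mathcal C).$$
Fix $L$ so that each left-hand side is within $1/4$ of its limit, and put $S_0=S^{(L)}$.

*Choice of the remaining blocks.* By point 2 of Lemma 11, for large $a$,
$$\left\|\Delta^{-(L+a)}\big(c(S_0\times\mathbb F_2^a)-c(S_0)\big)-\xi\right\|\le1/2.$$
Lemma 12 provides blocks $S_1,\dots,S_p$ of level at most $L+a$, with $p=O(a)$, such that
$$\sum_{i=0}^pc(S_i)=c(S_0\times\mathbb F_2^a).\tag{12}$$

Let $E_0=\langle S_0\rangle$, and let $\pi_0:E_0\to\mathbb F_2^s$ be the zero map. For $S_i=M\times\mathbb F_2^j$, let $E_i=\langle M\rangle\times\mathbb F_2^j$. Let $\pi_i:E_i\to\mathbb F_2^s$ be the projection onto $\langle M\rangle$ followed by a linear injection. Note that $\pi_i$ does not vanish on $S_i$ for $i\ge1$.

*Assembly.* There is a constant $C_2$ such that every $E_i$ has dimension at most $n=a+C_2$. Identify each $E_i$ with an $\mathbb F_2$-subspace of the field $\mathbb K$ with $2^n$ elements. For large $a$ we have $p<2^n$, so we can choose distinct $\zeta_0,\dots,\zeta_p\in\mathbb K$. Define
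$$V=\mathbb K^R\times\mathbb F_2^s,\qquad U=\mathbb K^R\times\{0\},\qquad\Sigma=\bigcup_{i=0}^p\iota_i(S_i),$$
where $\iota_i(x)=(x,\zeta_ix,\dots,\zeta_i^{R-1}x,\pi_i(x))$. Then $U$ has codimension $s$, and $\Sigma\cap U=\iota_0(S_0)$. Moreover $\dim V=Rn+s\le(R+1)a$ for large $a$.

By the Vandermonde determinant, any $R$ or fewer of the subspaces $\iota_i(E_i)$ are in direct sum. A circuit in $\Sigma$ of rank at most $s$ has at most $R$ elements, and they sum to $0$. Its elements in each piece $\iota_i(S_i)$ therefore sum to $0$. By minimality, the circuit lies in a single piece. Hence every connected subset of $\Sigma$ of rank at most $s$ lies in exactly one piece, and (12) gives
$$c(\Sigma)=c(S_0\times\mathbb F_2^a).$$
By point 1 of Lemma 11 and by (8), every connected graph $F$ with $|F|\le R$ satisfies
$$t(F,\Sigma)=t(F,S_0\times\mathbb F_2^a)=2^{a(|F|-1)}\,t(F,\Sigma\cap U).$$
◀

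### A.3 Proof of the remaining results

#### A.3.1 Proof of Example 5

Let $Y_1,Y_2,\dots$ be independent with density $2u$ on $[0,1]$, and let
$$\Phi=\sup_{k\ge1}\Big(Y_k-\frac13\sum_{i<k}Y_i\Big)\in[0,1].$$
Then $\Phi=\max(Y_1,\Phi'-Y_1/3)$, where $\Phi'$ has the law of $\Phi$ and is independent of $Y_1$. So the distribution function $w$ of $\Phi$ satisfies
$$w(t)=t^2\int_0^1w\big(t(1+u/3)\big)\,2u\,\mathrm du\qquad(0\le t\le1).$$
It follows that $w$ is continuous on $[0,1]$, that $w(t)/t^2$ is nondecreasing on $(0,1]$, and that $w(t)\ge\frac34t^2w(7t/6)$. Iterating the last inequality gives $w(t)>0$ for $t>0$, and $\log(1/w(t))=O(\log^2(1/t))$ as $t\to0$. In particular, $w$ is an increasing homeomorphism of $[0,1]$.

If $0<t'\le t$ and $t+t'/2\le1$, then
$$w(t)+w(t')\le w(t)\Big(1+\frac{t'^2}{t^2}\Big)\le w(t)\Big(1+\frac{t'}{2t}\Big)^2\le w\Big(t+\frac{t'}2\Big).$$
Hence $\varphi(x)=w^{-1}(\|x\|)$ satisfies $\varphi(x+x')\le\varphi(x)+\varphi(x')/2$ whenever $\varphi(x')\le\varphi(x)$.

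Put $\chi(y)=\sqrt{\|y\|}$, which is even and subadditive. For $z=(x,y)\in\mathbb T^2$, define
$$|z|=\max\big(\chi(y),\ \varphi(x)-\chi(y)/3\big).$$
This function is continuous and even, and it vanishes only at $0$. To check subadditivity, let $z'=(x',y')$, and assume without loss of generality that $\varphi(x')\le\varphi(x)$. Clearly $\chi(y+y')\le|z|+|z'|$. Since $\varphi(x')\le|z'|+\chi(y')/3\le\frac43|z'|$, we also have
$$\varphi(x+x')-\frac{\chi(y+y')}3\le\Big(\varphi(x)-\frac{\chi(y)}3\Big)+\frac{\varphi(x')}2+\frac{\chi(y')}3\le|z|+|z'|.$$
Thus $|z-z'|$ is an invariant metric. Being continuous on a compact space, it induces the usual topology.

For independent uniform $x$ and $y$, the variables $\varphi(x)$ and $\chi(y)$ have the laws of $\Phi$ and $Y_1$. So both $|(x,y)|$ and $|(x,0)|$ have the law of $\Phi$. This gives $P_2=m_2$. It also gives $v=w$, whence $\kappa<\infty$. ◀

#### A.3.2 Proof of Proposition 7

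*Point 1.* Let $K_\varepsilon g(x)=v(\varepsilon)^{-1}\int_{\mathrm B(x,\varepsilon)}g\,\mathrm dm$. The operators $K_\varepsilon$ are contractions of $L^1(m)$, and $K_\varepsilon g\to g$ uniformly for continuous $g$ as $\varepsilon\to0$. If $P=fm$, it follows that $K_\varepsilon f\to f$ in $L^1(m)$, and almost everywhere along a subsequence. By $(H_2)$,
$$\int f\,K_\varepsilon f\,\mathrm dm=\frac{P^{\otimes2}(\mathrm d\le\varepsilon)}{v(\varepsilon)}\le1.$$
Fatou's lemma gives $\int f^2\,\mathrm dm\le1=(\int f\,\mathrm dm)^2$, so $f=1$ almost everywhere.

*Point 2.* Let $k_\varepsilon(x,y)$ be the multiple of $(\varepsilon-\mathrm d(x,y))_+$ whose integral against $m$ in either variable is $1$. Put $g_\varepsilon(x)=\int k_\varepsilon(x,y)\,\mathrm dP(y)$. The quantity $\int(g_\varepsilon-1)^2\,\mathrm dP$ depends only on $P_3$, so it vanishes. By continuity and full support, $g_\varepsilon=1$ everywhere.

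We finish as in [4]. For every continuous $g$,
$$\int g\,\mathrm dm=\iint g(x)\,k_\varepsilon(x,y)\,\mathrm dm(x)\,\mathrm dP(y)\ \longrightarrow\ \int g\,\mathrm dP\qquad\text{as }\varepsilon\to0.$$
Hence $P=m$. ◀
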